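\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newenvironment{rem}{\begin{remark}\rm}{\end{remark}}

\newcommand{\EX}{{\mathbb{E}}}
\newcommand{\An}{{\mathbb{A}}}
\newcommand{\sP}{{\mathsf{P}}}
\newcommand{\sQ}{{\mathsf{Q}}}
\newcommand{\sC}{{\mathsf{C}}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\HS}{{\mathrm{HS}}}

\title{The Capacity of the Band-Limited White Gaussian Channel with Continuous-Time Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document} \maketitle

\begin{abstract}
Shannon's formula for the band-limited white Gaussian channel rests on the sampling theorem, which does not respect causality and therefore does not cover continuous-time feedback. We determine the capacity of this channel with noiseless instantaneous feedback. The codewords are time-limited, their expected power is at most $P$, their expected power outside a band of width $W$ is at most $Q>0$, and the receiver observes the unfiltered output. For noise of unit spectral density, the capacity equals the infinite-bandwidth value $P/2$ if and only if $Q/P\geq (2/\pi)\arctan(P/(4\pi W))$. Below this threshold it is given by an explicit parametric formula, and the optimal feedback filter is a quotient of theta functions. The capacity depends on the band only through its measure. Shannon's formula is recovered as $Q\to0$, but with an excess of order $\sqrt{Q\log(1/Q)}$ rather than $Q$. For every fixed $Q>0$, the gain from feedback is unbounded as $P\to\infty$. The same construction gives the feedback capacity of every discrete-time stationary Gaussian channel whose noise spectral density takes two positive values.
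\end{abstract}

\section{Introduction} \label{intro}

The best-known formula of information theory concerns the channel
\begin{equation} \label{white}
Y(t)=X(t)+Z(t),
\end{equation}
where $\{Z(t)\}$ is white Gaussian noise of two-sided spectral density $1$. If the input has power $P$ and bandwidth $W$ hertz, the sampling theorem turns (\ref{white}) into $2W$ uses per second of a discrete-time channel. This led Shannon~\cite{sh48, sh49} to the capacity
\begin{equation} \label{shannon}
W\log\left(1+\frac{P}{2W}\right) \quad \mbox{nats per second}.
\end{equation}
A codeword of finite duration cannot be exactly band-limited, so a coding theorem has to relax the band limit in some way~\cite{wy66, ga68, sl76}. One standard way is to let a part $Q$ of the power fall outside the band. Water-filling then gives the capacity without feedback as
\begin{equation} \label{nofeedback}
\mathcal{C}_0(P,Q)=W\log\left(1+\frac{P-Q}{2W}\right)+\frac{Q}{2}, \qquad 0<Q\leq P,
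\end{equation}
which exceeds (\ref{shannon}) by at most $Q/2$.

Feedback is customarily added only after the passage to discrete time, as in Schalkwijk's scheme for band-limited signals~\cite{sc66}. The discrete-time channel is memoryless, and so (\ref{shannon}) is unchanged. However, as Liu and Han~\cite{lh18} emphasize, this passage does not preserve the order of time, and continuous-time feedback cannot be represented after it has been made. The appropriate model is the stochastic differential equation~\cite{ka71, ih93}
\begin{equation} \label{channel}
Y(t)=\int_0^t g(s,M,Y_0^s)\,ds+B(t), \qquad t\in[0,T],
\end{equation}
where $M$ is the message, $\{B(t)\}$ is a standard Brownian motion and $Y_0^s$ is the output up to time $s$. Liu and Han proved causality-preserving sampling and approximation theorems for (\ref{channel}); see also~\cite{lh19}. With these they rederived the theorem of Kadota, Zakai and Ziv~\cite{ka71} that the feedback capacity is $P/2$ when the bandwidth is unlimited. This leaves the case in which their objection first arose: what is the capacity of the \emph{band-limited} channel with continuous-time feedback?

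We answer this question for all $P,Q,W>0$, under constraints on the expected total power and the expected out-of-band power. Write $\mathcal{C}(P,Q)$ for the feedback capacity and put
\begin{equation} \label{threshold}
Q^*(P)\triangleq\frac{2P}{\pi}\arctan\frac{P}{4\pi W}.
\end{equation}
If $Q\geq Q^*(P)$, the band limit costs nothing and $\mathcal{C}(P,Q)=P/2$. If $Q<Q^*(P)$, the capacity is smaller, and Theorem~\ref{main} gives it exactly. The formula shows that
\begin{equation} \label{sqrt-law}
\mathcal{C}(P,Q)=W\log\left(1+\frac{P}{2W}\right)+(1+o(1))\,\frac{P}{P+2W}\sqrt{2WQ\log\frac{P}{Q}},
\end{equation}
both as $Q\to0$ with $P$ fixed and as $P\to\infty$ with $Q$ fixed. So Shannon's formula does survive continuous-time feedback in the limit of zero leakage, but it can be far from the capacity when the leakage is small and positive. For instance, at a signal-to-noise ratio $P/(2W)$ of $20.7$ dB, with $0.94\%$ of the power outside the band, (\ref{shannon}) is about $4.76W$ and (\ref{nofeedback}) is about $5.85W$, whereas the feedback capacity is about $10.46W$.

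A spectral constraint plays much the same role as colored noise, and the closest earlier work belongs to that subject. Ihara~\cite{ih90} studied feedback under quadratic constraints that are not matched to the noise. In discrete time, Cover and Pombra~\cite{cp89} characterized the feedback capacity by a limit of finite-dimensional problems. Kim~\cite{kim10} turned this limit into a variational problem, found its optimality conditions, and obtained a closed form for first-order autoregressive moving-average (ARMA) noise. For rational noise spectra there are now finite-dimensional characterizations~\cite{tl19, skh23} and optimal coding schemes~\cite{fs26}. For general spectra, Su, Xu and Han~\cite{sxh26} have shown that polynomial feedback filters approach the capacity. In continuous time, Su, Han and Shamai~\cite{shs23} found a closed form for ARMA$(1,1)$ noise.

The exact evaluations in these works concern rational spectra. An ideal band corresponds to a discontinuous spectrum, and the optimal filter turns out to have infinitely many zeros. Our main step is to move Kim's optimality conditions to an annulus, whose two boundary circles represent the band and its complement, and to solve them there with theta functions. The same solution gives the discrete-time feedback capacity for every noise spectrum with two positive levels (Theorem~\ref{discrete}). We know of no earlier explicit evaluation of Kim's formula for a non-rational spectrum.

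Section~\ref{notations} fixes the model and collects some classical facts. Section~\ref{formulas} solves the problem on the annulus and states the two capacity theorems. Section~\ref{applications} derives (\ref{sqrt-law}) and a high-power law. The capacity theorems are proved in Sections~\ref{proof-main} and~\ref{proof-discrete}.

\section{Notations and Preliminaries} \label{notations}

Logarithms are natural. We write $\hat f(\omega)=\int f(t)e^{i\omega t}dt$ and $d\nu=d\omega/2\pi$, so that $\|f\|^2=\int|\hat f|^2d\nu$. A \emph{band of width} $W\in(0,\infty)$ is a Borel set $E=-E\subset\mathbb{R}$ with $\nu(E)=2W$. The basic example is the baseband $[-\Omega,\Omega]$, where $\Omega\triangleq2\pi W$.

A \emph{code} of duration $T$ consists of a message $M$, uniform on a finite set $\mathcal{M}$ and independent of $\{B(t)\}$, a non-anticipating encoder $g$ for which (\ref{channel}) has a unique strong solution, and a decoder that estimates $M$ from $Y_0^T$. Its rate is $T^{-1}\log|\mathcal{M}|$. The input is $X(t)=g(t,M,Y_0^t)$ on $[0,T]$ and is zero elsewhere. We require
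\begin{equation} \label{constraints}
\EX\int_0^T X^2(t)\,dt\leq PT, \qquad \EX\int_{E^c}|\hat X(\omega)|^2\,d\nu\leq QT.
\end{equation}
The \emph{capacity} $\mathcal{C}(P,Q)$ is the supremum of the limiting rates of sequences of such codes with $T\to\infty$ and average error probability tending to $0$. No linearity or continuity is assumed of $g$.

We will use the following consequence of Girsanov's theorem (see \cite[Proposition 1]{le13}). If $X$ is adapted to the filtration of a Brownian motion $B$, then the law $\mu_Y$ of $Y=B+\int_0^{\cdot}X(s)ds$ and the Wiener measure $\mu_B$ on $C[0,T]$ satisfy
\begin{equation} \label{follmer}
\mathrm{KL}(\mu_Y\|\mu_B)\leq\tfrac12\,\EX\|X\|^2,
\end{equation}
where $\mathrm{KL}$ is relative entropy. Applied conditionally on $M$ and combined with Fano's inequality, it gives the known bound $\mathcal{C}(P,Q)\leq P/2$.

Let $H^2$ be the Hardy space of the upper half-plane, that is, the space of transforms $F=\hat f$ with $f\in L^2[0,\infty)$. We call $f$ the impulse response of $F$. It is real if and only if $F(-\bar z)=\overline{F(z)}$. If $F_1,F_2\in H^2$, then $\int F_1F_2\,d\nu=0$.

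Our formulas involve two parameters $0<\beta<\ell$. Throughout, we put
$$
R=e^{\ell},\qquad \rho=e^{\beta},\qquad q=R^{-2},\qquad s_n=\frac{\sinh n(\ell-\beta)}{\sinh n\ell},\qquad \sigma_n=\frac{\sinh n\beta}{\sinh n\ell}.
$$
Sums over $n$ run over $n\geq1$. The theta function
$$
\theta(w)=\prod_{j\geq0}(1-q^jw)(1-q^{j+1}/w)
$$
is holomorphic on $\mathbb{C}\setminus\{0\}$, and its zeros are the simple zeros $q^j$, $j\in\mathbb{Z}$. It is positive on $(-\infty,0)$ and negative on $(1,R^2)$, and it satisfies
\begin{equation} \label{theta}
\theta(qw)=\theta(1/w)=-\theta(w)/w.
\end{equation}
We also use its normalized form
$$
\vartheta(x)\triangleq\frac{-e^{-x/2}\,\theta(e^x)}{\prod_{j\geq1}(1-q^j)^2}=2\sinh\frac x2\,\prod_{j\geq1}\left(1-\frac{\sinh^2(x/2)}{\sinh^2 j\ell}\right).
$$
Let $\An=\{w:1\leq|w|\leq R\}$, and let $\Gamma$ be its Green function with pole at $\rho$. Thus $\Gamma=0$ on $\partial\An$, and $\Gamma(w)+\log|w-\rho|$ is harmonic. Separation of variables gives
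\begin{equation} \label{green}
\Gamma(e^x)=\Big(1-\frac{\beta}{\ell}\Big)x+2\sum_n\frac{s_n}{n}\sinh nx, \qquad 0\leq x<\beta.
\end{equation}
Finally, we record three classical integrals over $\mathbb{R}$, in which $0<\delta<\pi$:
\begin{equation} \label{integrals}
\int\frac{\cos(2x\xi/\pi)}{\cosh^2\xi}\,d\xi=\frac{2x}{\sinh x},\qquad
\int\frac{1-\cos(2x\xi/\pi)}{\sinh^2\xi}\,d\xi=2(x\coth x-1),
\end{equation}
\begin{equation} \label{integral3}
\int\frac{\sin\delta\,\cos x\xi}{\cosh\xi-\cos\delta}\,d\xi=\frac{2\pi\sinh(\pi-\delta)x}{\sinh\pi x}.
\end{equation}

\section{Capacity Formulas} \label{formulas}

Both capacity theorems come from one function on the annulus. Take a third parameter $\gamma\in[0,\beta)$, which will be $0$ in continuous time, and define
$$
w_0=e^{\gamma},\qquad c=\frac{R^2}{\rho w_0}>1,\qquad D_\gamma=e^{-2\beta}\,\vartheta(2\beta)\,\frac{\vartheta(\beta+\gamma)}{\vartheta(\beta-\gamma)}>0,
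$$
\begin{equation} \label{G}
G(w)=\frac{\theta(\rho^2)}{\rho\,\theta(\rho/w_0)}\cdot\frac{w\,\theta(w/w_0)}{\theta(\rho w)},\qquad U(w)=1-G(w).
\end{equation}
Then $G(w_0)=0$ and $G(\rho)=1$. The poles $q^j/\rho$ of $G$ lie outside $\An$, and (\ref{theta}) gives
\begin{equation} \label{multiplier}
G(qw)=G(w)/c.
\end{equation}
Part 2) of the next lemma is the form that the optimality conditions of~\cite{kim10} take on the annulus.

\begin{lem} \label{annulus}
1) The only zero of $U$ in $\An$ is a simple zero at $\rho$.

2) There are a constant $b>0$ and a function $V$, holomorphic on a neighborhood of $\An$ and real on the real axis, with the following property. Put $a=b/c$, and let $N=a$ on $|w|=R$ and $N=b$ on $|w|=1$. Then
\begin{equation} \label{conditions}
V=\frac1U+N\overline{G} \qquad\mbox{and}\qquad N|U|^2>1 \qquad\mbox{on }\partial\An.
\end{equation}

3) For real $\psi$,
\begin{align}
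|G(e^{i\psi})|^2&=2D_\gamma\sum_n s_n(\cosh n\gamma-\cos n\psi), \label{inner}\\
|G(Re^{i\psi})|^2&=cD_\gamma\Big(1+2\sum_n s_n\cosh n\gamma+2\sum_n\sigma_n\cos n\psi\Big). \label{outer}
\end{align}
\end{lem}

\begin{proof}
1) By the product formula for $\theta$, $G(w)$ is a limit of positive multiples of
$$
w\prod_{|j|\leq n}\frac{w-q^jw_0}{w-q^j/\rho}.
$$
For $\im w>0$, the arguments of these factors are the angles subtended at $w$ by the intervals $(-\infty,0)$ and $(q^j/\rho,\,q^jw_0)$. Since $\rho w_0<R^2$, the intervals are disjoint and leave gaps. The sum of all the angles therefore lies in $(0,\pi)$, and so
\begin{equation} \label{pick}
\im G(w)>0 \quad\mbox{whenever}\quad \im w>0.
\end{equation}
As $G(\bar w)=\overline{G(w)}$, it follows that $U$ has only real zeros and that $G'>0$ on $[1,R]$. Since $G<0$ on $[-R,-1]$ and $G(\rho)=1$, this proves 1).

2) The only pole of $G(1/w)$ in $\An$ is a simple pole at $\rho$. By (\ref{theta}), its residue is
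$$
-\frac{\theta(\rho^2)\,\theta(\rho w_0)}{\rho^2w_0\,\theta(\rho/w_0)\prod_{j\geq1}(1-q^j)^2}=\rho D_\gamma.
$$
Define
$$
b=\frac{1}{\rho D_\gamma G'(\rho)},\qquad V(w)=\frac{1}{U(w)}+b\,G(1/w).
$$
The two poles at $\rho$ cancel, so $V$ is holomorphic near $\An$. We have $1/w=\bar w$ on the inner circle and $1/w=q\bar w$ on the outer one. By (\ref{multiplier}), $b\,G(1/w)=N\overline{G(w)}$ on both circles, which is the identity in (\ref{conditions}).

For the inequality, consider the holomorphic functions
$$
L_a=U\cdot(a-V),\qquad L_b=U\cdot(V-b).
$$
Both are real on the real axis and vanish at $\rho$. By the identity just proved,
$$
L_a=a|U|^2-1\ \mbox{ on }|w|=R,\qquad L_b=1-b|U|^2\ \mbox{ on }|w|=1.
$$
Let $\An^+$ be the open upper half of the annulus. We have $\im L_a+\im L_b=(b-a)\im G$, which is positive on the two open semicircles of $\partial\An^+$ by (\ref{pick}). On each semicircle one summand vanishes, so the other is positive. By the maximum principle, $\im L_a>0$ and $\im L_b>0$ in $\An^+$.

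Orient $\partial\An^+$ so that $\An^+$ lies on the left. By the Cauchy-Riemann equations, each of $L_a$ and $L_b$ is nondecreasing along any boundary arc on which it is real. Being analytic and nonconstant, it is strictly increasing there. The boundary runs from $\rho$ to $R$ and then along the outer semicircle, so $L_a>L_a(\rho)=0$ on that semicircle. It runs along the inner semicircle to $1$ and then to $\rho$, so $L_b<L_b(\rho)=0$ on the inner semicircle. Conjugate symmetry covers the lower semicircles.

3) Let $S(w)=G(w)G(1/w)$. This function equals $|G|^2$ on $|w|=1$ and $|G|^2/c$ on $|w|=R$, and it satisfies $S(qw)=S(1/w)=S(w)$. In $1\leq|w|\leq R^2$, the only poles of $S(w)/w$ are simple poles at $\rho$ and $R^2/\rho$, with residues $D_\gamma$ and $-D_\gamma$. Let $e_j=e_{-j}$ be the Laurent coefficients of $S$ in $1/\rho<|w|<\rho$. Moving the contour from $|w|=1$ to $|w|=R^2$ gives
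$$
q^ne_n=e_n+D_\gamma\rho^{-n}-D_\gamma(q\rho)^n,
$$
so that $e_n=-D_\gamma s_n$ for $n\geq1$. The equation $S(w_0)=0$ determines $e_0$ and yields (\ref{inner}). Moving the contour only to $|w|=R$ shows that the Fourier coefficients of $S(Re^{i\psi})$ are $R^j(e_j+D_\gamma\rho^{-j})$. This equals $e_0+D_\gamma$ for $j=0$ and $D_\gamma\sigma_{|j|}$ otherwise, which is (\ref{outer}).
\end{proof}

\subsection{The Continuous-Time Formula}

For $0<\beta<\ell$, put $D=D_0=e^{-2\beta}\vartheta(2\beta)$ and define
\begin{align}
\sQ(\beta,\ell)&=4WD\sum_n s_n\,(n\ell\coth n\ell-1), \label{Q}\\
\sP(\beta,\ell)&=\sQ(\beta,\ell)+2We^{2\ell-\beta}D\Big(1+2\sum_n s_n+2\sum_n\frac{n\ell\,\sigma_n}{\sinh n\ell}\Big), \label{P}\\
\sC(\beta,\ell)&=2W(\ell-\beta)+4W\ell\sum_n s_n. \label{C}
\end{align}
All of these series converge geometrically. The following is our main result.

\begin{thm} \label{main}
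Consider the channel (\ref{channel}) under the constraints (\ref{constraints}), where $P,Q>0$ and $E$ is any band of width $W$.

1) If $Q\geq Q^*(P)$, then $\mathcal{C}(P,Q)=P/2$.

2) If $Q<Q^*(P)$, then there is exactly one pair $0<\beta<\ell$ with $\sP(\beta,\ell)=P$ and $\sQ(\beta,\ell)=Q$. For this pair,
$$
\mathcal{C}(P,Q)=2W(\ell-\beta)+4W\ell\sum_{n\geq1}\frac{\sinh n(\ell-\beta)}{\sinh n\ell}<\frac P2.
$$
\end{thm}

\begin{proof}
See Section~\ref{proof-main}.
\end{proof}

\begin{rem}
Only the measure of $E$ enters the theorem. Without feedback this is to be expected, since different frequencies are used independently. With feedback, causality couples all frequencies, and yet baseband, passband and multiband constraints of the same total width give the same capacity.
\end{rem}

\begin{rem}
In case 2), the encoder passes the past noise through the filter $-G(w(z))$, where $\gamma=0$ and $w(z)$ is the minimum-phase filter with gain $R$ on the band and $1$ off it. If $\rho\to\infty$ with $r=R/\rho$ fixed, then (\ref{G}) shows that $G\to0$ on the inner circle and
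$$
U(Re^{i\psi})\to\frac{1-re^{i\psi}}{1-e^{i\psi}/r}.
$$
This is the all-pass filter of the discrete-time Schalkwijk-Kailath scheme~\cite{sk66, sc66, kim10}, with $w(z)/R$ in the role of the delay by one Nyquist sample.
\end{rem}

\subsection{The Discrete-Time Formula}

Now consider the channel $Y_i=X_i+Z_i$ with noiseless feedback, where $\{Z_i\}$ is stationary Gaussian noise with spectral density $S_Z$. Let $C_{\mathrm{FB}}(P)$ be its capacity under the expected average power constraint $P$.

\begin{thm} \label{discrete}
Let $0<\alpha<1$ and $c>1$. Suppose that $S_Z=1$ on a symmetric Borel set $E\subset[-\pi,\pi]$ of measure $2\pi\alpha$, and that $S_Z=c$ elsewhere. For
$$
\frac{\log c}{2(1-\alpha)}<\ell<\frac{\log c}{1-\alpha},
$$
put $\gamma=\alpha\ell$, $\beta=(2-\alpha)\ell-\log c$ and
$$
P_\ell=cD_\gamma\Big(\alpha+2\sum_n\frac{\sinh n\gamma\,\cosh n(\ell-\beta)}{\sinh n\ell}\Big).
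$$
Then $P_\ell$ takes every positive value, and
$$
C_{\mathrm{FB}}(P_\ell)=\alpha(\ell-\beta)+2\sum_n\frac{\sinh n\gamma\,\sinh n(\ell-\beta)}{n\sinh n\ell}.
$$
\end{thm}

\begin{proof}
See Section~\ref{proof-discrete}.
\end{proof}

\section{Applications of Our Results} \label{applications}

We now compare $\mathcal{C}(P,Q)$ with Shannon's formula. The numerical example of Section~\ref{intro} is the point $\rho=3$, $R=24$, at which (\ref{Q})-(\ref{C}) give $P\approx232.6W$, $Q\approx2.197W$ and $\mathcal{C}\approx10.46W$. The next theorem describes the limiting regimes.

\begin{thm} \label{asymptotics}
Fix $W$.

1) The expansion (\ref{sqrt-law}) holds as $Q\to0$ with $P>0$ fixed, and also as $P\to\infty$ with $Q>0$ fixed.

2) Suppose that $P\to\infty$ and $Q/(2W\log P)\to\eta\in(0,\infty)$. Then
$$
\frac{\mathcal{C}(P,Q)}{W\log P}\to\frac{1+x}{1-x},\qquad\mbox{where $x\in(0,1)$ solves}\quad\frac{x^2(1+x)}{1-x}=\eta.
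$$
\end{thm}

\begin{proof}
In all these regimes we eventually have $Q<Q^*(P)$, so part 2) of Theorem~\ref{main} applies. Put $r=R/\rho$ and $\kappa=1-r^{-2}$. We have
\begin{equation} \label{Ds}
D=\frac{\rho^2-1}{\rho^3}\prod_{j\geq1}\frac{(1-q^j\rho^2)(1-q^j\rho^{-2})}{(1-q^j)^2},\qquad s_n=\rho^{-n}\,\frac{1-r^{-2n}}{1-q^n},
\end{equation}
where each factor of the product is less than $1$, and $\kappa\rho^{-n}\leq s_n\leq\rho^{-n}$.

1) We first show that $\rho\to\infty$. If $Q\to0$ with $P$ fixed, then $\ell\to\infty$ by Lemma~\ref{compact} below. Also $2W\log r\leq\mathcal{C}\leq P/2$ by (\ref{C}), and hence $\rho=R/r\to\infty$.

Suppose instead that $P\to\infty$ with $Q$ fixed. Insert in (\ref{P}) the bounds
$$
D\leq\min(1,2\beta),\qquad D\sum_n s_n\leq2,\qquad \sigma_n\leq1,\qquad \sum_n\frac{n\ell}{\sinh n\ell}\leq\frac{\pi^2}{4\ell}.
$$
They give $P-Q\leq30WR^2$, so $\ell\to\infty$. If $\rho$ were bounded along a subsequence, then (\ref{Q}) and (\ref{Ds}) would give $Q\geq(4+o(1))W(\ell-1)(\rho+1)/\rho^3\to\infty$. So again $\rho\to\infty$.

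As $\rho\to\infty$, it follows from (\ref{Ds}) that each of $D$, $\sum_ns_n$ and $\sum_nns_n$ equals $(\kappa/\rho)(1+O(1/\rho))$, uniformly in $r>1$. The last sum in (\ref{P}) equals $2\ell r^{-2}\rho^{-1}(1+O(1/\rho))$, and $\ell r^{-2}\rho^{-1}\leq\ell/R\to0$. Therefore
\begin{gather*}
Q=\frac{4W\kappa^2\ell}{\rho^2}(1+o(1)),\qquad \mathcal{C}=W\log r^2+\frac{4W\kappa\ell}{\rho}\big(1+O(1/\rho)\big),\\
\frac{P-Q}{2W}=(r^2-1)\Big(1+\frac{4\ell}{r^2\rho}+O(1/\rho)\Big).
\end{gather*}
Since $Q/P\to0$, the last relation gives $\kappa\sim P/(P+2W)$, which is bounded away from $0$. It also gives $P/Q\sim R^2/(2\kappa\ell)$, and so $\log(P/Q)\sim2\ell$. Both $Q/r^2$ and $(\ell/R)^2$ are $O(1/\rho)$, and hence
$$
W\log\Big(1+\frac{P}{2W}\Big)=W\log r^2+\frac{4W\kappa\ell}{r^2\rho}+O(1/\rho).
$$
Subtracting this from $\mathcal{C}$, we obtain
$$
\mathcal{C}-W\log\Big(1+\frac{P}{2W}\Big)\sim\frac{4W\kappa^2\ell}{\rho}\sim\kappa\sqrt{4W\ell Q},
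$$
which is (\ref{sqrt-law}).

2) Fix any $x\in(0,1)$, put $\rho=1/x$ and let $\ell\to\infty$. Then $D\to x(1-x^2)$ and $s_n\to x^n$. By dominated convergence,
$$
\log\sP\sim2\ell,\qquad \sQ\sim4W\ell\,\frac{x^2(1+x)}{1-x},\qquad \sC\sim2W\ell\,\frac{1+x}{1-x}.
$$
Along this curve $\sP$ takes all large values. The function $x^2(1+x)/(1-x)$ increases from $0$ to $\infty$, and $\mathcal{C}(P,Q)$ is nondecreasing in $Q$. The claim follows by comparison with the curves for values of $x$ slightly below and slightly above the stated one.
\end{proof}

\begin{rem}
By 1) and (\ref{nofeedback}), $\mathcal{C}(P,Q)-\mathcal{C}_0(P,Q)\to\infty$ as $P\to\infty$, however small the fixed $Q>0$ is. In the regime of 2), the limit without feedback is $1+\eta$. At $\eta=3/4$, for example, feedback raises it from $7/4$ to $3$, although the fraction $Q/P$ of the power outside the band tends to $0$.
\end{rem}

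\section{Proof of Theorem~\ref{main}} \label{proof-main}

We use Lemma~\ref{annulus} with $\gamma=0$, and we abbreviate (\ref{Q})-(\ref{C}) to $\sQ,\sP,\sC$. Call a band \emph{simple} if it is a finite union of bounded intervals. In Steps 1-3 the band is simple, and $0<\beta<\ell$ are arbitrary.

\medskip

{\bf Step $\bf 1$.} We construct the feedback filter and establish its extremal property.

For $\im z>0$, let
$$
\chi(z)=\frac{1}{\pi i}\int_E\frac{d\omega}{\omega-z},\qquad w(z)=e^{\ell\chi(z)}.
$$
Since $\re\chi$ is the Poisson integral of the indicator of $E$, the function $w$ maps the upper half-plane into $\An$. Almost everywhere on the real line, $|w|=R$ on $E$ and $|w|=1$ off $E$. Moreover $\chi(-\bar z)=\overline{\chi(z)}$, and $\chi$ is holomorphic at infinity with $\chi(z)=4iW/z+O(z^{-3})$. Define
$$
F=-G\circ w,\qquad H=V\circ w-1.
$$
We have $G(1)=0$, and hence $V(1)=1$ by (\ref{conditions}). So $F$ and $H$ are bounded, holomorphic at infinity and zero there. They thus belong to $H^2$, and their impulse responses are real.

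On the real line, let $N=a$ on $E$ and $N=b$ off $E$, and put
$$
k=|1+F|^{-2}-1,\qquad m=N-|1+F|^{-2}.
$$
By Lemma~\ref{annulus}, the even functions $1+k$ and $m$ are bounded above and below by positive constants. Also $k\in L^2$. The identity in (\ref{conditions}) reads $\overline H=1/(1+\overline F)-1-NF$, and therefore
\begin{equation} \label{dual}
k=mF+\overline H,\qquad 1+k+m=N.
\end{equation}
Define the finite positive constant
$$
J=\frac12\int\big(m|F|^2+k-\log(1+k)\big)\,d\nu.
$$

For a bounded $F_1\in H^2$ with $|1+F_1|$ bounded away from $0$ on the real line, put
$$
\mathcal{I}(F_1)=\int\big(\log|1+F_1|-\re F_1\big)\,d\nu.
$$
The integrand is $O(|F_1|^2)$. Applying $\log x\leq x-1$ to $x=(1+k)|1+F_1|^2$, we get
$$
\log|1+F_1|^2-2\re F_1-N|F_1|^2\leq k-\log(1+k)+2k\re F_1-m|F_1|^2.
$$
Since $\int HF_1\,d\nu=0$, (\ref{dual}) gives $\int k\re F_1\,d\nu=\re\int mF\overline{F_1}\,d\nu$. Completing the square yields
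\begin{equation} \label{extremal}
2\mathcal{I}(F_1)-\int N|F_1|^2d\nu\leq2J-\int m|F_1-F|^2d\nu,\qquad\mbox{with equality for }F_1=F.
\end{equation}

\medskip

{\bf Step $\bf 2$.} We show that
\begin{equation} \label{values}
\int|F|^2d\nu=\sP,\qquad\int_{E^c}|F|^2d\nu=\sQ,\qquad\mathcal{I}(F)=\sum_{z:\,F(z)=-1}\im z=\sC,
\end{equation}
where the sum is over the zeros of $1+F$ in the upper half-plane, counted with multiplicity.

First we reduce to the baseband. Put
$$
\varphi=i\Omega\cot\frac{\pi\chi}{2}=\Omega\,\frac{1+e^{i\pi\chi}}{1-e^{i\pi\chi}}.
$$
If $E$ is the disjoint union of the intervals $[x_j,y_j]$, then $e^{i\pi\chi(z)}=\prod_j(z-y_j)/(z-x_j)$. So $\varphi$ is a real rational function that maps the upper half-plane into itself, and $\varphi(z)=z+O(1/z)$. Hence
$$
\varphi(z)=z-\sum_j\frac{c_j}{z-d_j}\qquad\mbox{for some }c_j>0,\ d_j\in\mathbb{R}.
$$
For the baseband, $\varphi(z)=z$. In general, the filter $F$ for $E$ is the baseband filter composed with $\varphi$, and $E=\varphi^{-1}([-\Omega,\Omega])$ up to finitely many points.

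The roots of $\varphi(z)=\zeta$ have sum $\zeta+\sum_jd_j$. If $\im\zeta>0$, they all lie in the upper half-plane, and their imaginary parts add up to $\im\zeta$. If $\zeta$ is real, they are real, and differentiating their sum gives $\sum_{\varphi(z)=\zeta}1/\varphi'(z)=1$. Thus $\varphi$ preserves Lebesgue measure, which is Boole's identity~\cite{bo57}. Every quantity in (\ref{values}) is therefore the same for $E$ as for the baseband.

For the baseband, $z=i\Omega\cot(\pi\chi/2)$. Let $\xi\in\mathbb{R}$ and $\psi=2\ell\xi/\pi$. The points off the band are $\omega=\Omega\coth\xi$, where $w=e^{i\psi}$ and $d\nu=Wd\xi/\sinh^2\xi$. The points in the band are $\omega=\Omega\tanh\xi$, where $w=Re^{i\psi}$ and $d\nu=Wd\xi/\cosh^2\xi$. Integrating (\ref{inner}) and (\ref{outer}) term by term with the help of (\ref{integrals}) gives the first two identities in (\ref{values}).

By Lemma~\ref{annulus}, the zeros of $1+F$ are the simple zeros $z_j$ given by
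\begin{equation} \label{zeros}
\chi(z_j)=(\beta+2\pi ij)/\ell,\qquad j\in\mathbb{Z}.
\end{equation}
Put $\delta=\pi\beta/\ell$. Poisson summation and (\ref{integral3}) give
\begin{equation} \label{zero-sum}
\sum_{j\in\mathbb{Z}}\im z_j=\Omega\sum_{j\in\mathbb{Z}}\frac{\sin\delta}{\cosh(2\pi^2j/\ell)-\cos\delta}=\frac{\Omega\ell}{\pi}\Big(1-\frac\beta\ell+2\sum_ns_n\Big)=\sC.
\end{equation}

It remains to evaluate $\mathcal{I}(F)$. The function $h=\log|U|+\re G+\Gamma$ is continuous on $\An$ and harmonic inside. So $h\circ w$ is the Poisson integral of its boundary values $\log|1+F|-\re F$. These are integrable, and hence $y\,h(w(iy))\to2\mathcal{I}(F)$ as $y\to\infty$. On the other hand, $w(iy)=e^x$ with $x\sim4W\ell/y$, and $\log|U(e^x)|+G(e^x)=O(x^2)$. By (\ref{green}), the same limit equals $2\sC$. This proves (\ref{values}).

We note some consequences. The case of equality in (\ref{extremal}) becomes
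\begin{equation} \label{tangent}
2\sC=2J+a\sP+(b-a)\sQ,
\end{equation}
so $J$, like $a$ and $b$, is the same for all simple bands of width $W$. Since $\log|1+F|^2\leq2\re F+|F|^2$, we have $2\sC\leq\sP$, and then (\ref{tangent}) forces $a<1$. By (\ref{conditions}), $|1+F|>a^{-1/2}>1$ on $E$. This makes the inequality $2\sC\leq\sP$ strict, and it also gives $\sP\geq2W(a^{-1/2}-1)^2$. Finally, (\ref{conditions}) at $w=1$ gives $b>1$. In summary,
\begin{equation} \label{bounds}
\Big(1+\sqrt{\sP/(2W)}\Big)^{-2}\leq a<1<b,\qquad a\sP+(b-a)\sQ<2\sC<\sP.
\end{equation}

\medskip

{\bf Step $\bf 3$.} We prove that every code with $\EX\|X\|^2<\infty$ satisfies
\begin{equation} \label{converse}
I(M;Y_0^T)\leq JT+\frac12\,\EX\int N|\hat X|^2d\nu.
\end{equation}
The argument is a continuous-time version of the duality bound in~\cite{kim10}, carried out on time samples of the output as in~\cite{lh18}.

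For a bounded function $u$ with $u(-\omega)=\overline{u(\omega)}$, let $\Lambda_u$ be the operator on real $L^2(\mathbb{R})$ that multiplies Fourier transforms by $u$. Let $\Pi$ be the projection onto $L^2[0,T]$. If $u\in L^2$, then $\Lambda_u\Pi$ is a Hilbert-Schmidt operator with $\|\Lambda_u\Pi\|_{\HS}^2=T\int|u|^2d\nu$. Put $K=\Pi\Lambda_k\Pi$.

Let $n$ run through the powers of $2$, and let $\Delta_n=\{0,T/n,\dots,T\}$. Let $\Pi_n$ be the projection onto the step functions on this grid. Then $K_n=\Pi_nK\Pi_n$ tends to $K$ in the Hilbert-Schmidt norm. Choose an orthonormal basis $e_1,\dots,e_n$ of the step functions with $K_ne_j=\lambda_je_j$, so that $\lambda_j=\int k|\hat e_j|^2d\nu>-1$. The function $x-\log(1+x)$ is convex and nonnegative, and $\sum_j|\hat e_j(\omega)|^2\leq T$ by Bessel's inequality. Jensen's inequality therefore gives
\begin{equation} \label{jensen}
\sum_j\big(\lambda_j-\log(1+\lambda_j)\big)\leq T\int\big(k-\log(1+k)\big)\,d\nu.
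\end{equation}

The samples $Y(\Delta_n)$ are equivalent to the variables $Y_j=\int e_j\,dY=X_j+Z_j$, where $X_j=\langle X,e_j\rangle$ and $Z_j=\int e_j\,dB$. Their mutual information with $M$ is at most the average relative entropy of their law given $M$ with respect to any fixed law. We choose the product of the normal laws with mean $0$ and variances $1/(1+\lambda_j)$. With respect to the standard normal law, the average relative entropy is at most $\frac12\EX\|X\|^2$, by (\ref{follmer}) and data processing. Changing the reference law, we obtain
\begin{align}
2I(M;Y(\Delta_n))&\leq\EX\|X\|^2+\sum_j\big(\lambda_j\EX Y_j^2-\log(1+\lambda_j)\big)\nonumber\\
&=\EX\|X\|^2+\EX\langle X,K_nX\rangle+2\sum_j\lambda_j\EX[X_jZ_j]+\sum_j\big(\lambda_j-\log(1+\lambda_j)\big). \label{sampled}
\end{align}

Define an operator $\Phi$ on $L^2[0,T]$ by $\Phi e=\EX[X\int e\,dB]$. For any bounded operator $A$, Bessel's inequality applied to each coordinate of $AX$ gives
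\begin{equation} \label{bessel}
\|A\Phi\|_{\HS}^2\leq\EX\|AX\|^2.
\end{equation}
In particular, $\Phi$ is a Hilbert-Schmidt operator, and $\sum_j\lambda_j\EX[X_jZ_j]=\langle\Phi,K_n\rangle_{\HS}$.

As $n\to\infty$, we have $I(M;Y(\Delta_n))\to I(M;Y_0^T)$. This is the sampling theorem of~\cite{lh18} for nested grids. It needs no regularity of $g$ here, because $M$ is finite and its posterior probabilities converge by the martingale convergence theorem. From (\ref{jensen}) and (\ref{sampled}) we get
\begin{equation} \label{limit}
2I(M;Y_0^T)\leq\EX\int(1+k)|\hat X|^2d\nu+2\langle\Phi,K\rangle_{\HS}+T\int\big(k-\log(1+k)\big)\,d\nu.
\end{equation}

The input up to time $t$ is independent of the later increments of $B$. So the kernel $\Phi(t,s)$ vanishes for almost all $s>t$. Since $H\in H^2$, the kernel of $\Lambda_{\overline H}$ vanishes for $s<t$. Thus $\langle\Phi,\Pi\Lambda_{\overline H}\Pi\rangle_{\HS}=0$. By (\ref{dual}), the positivity of $m$ and (\ref{bessel}),
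$$
2\langle\Phi,K\rangle_{\HS}=2\big\langle\Lambda_{\sqrt m}\,\Phi,\ \Lambda_{\sqrt mF}\,\Pi\big\rangle_{\HS}\leq\EX\int m|\hat X|^2d\nu+T\int m|F|^2d\nu.
$$
Substituting this in (\ref{limit}) and using $1+k+m=N$ proves (\ref{converse}).

\medskip

{\bf Step $\bf 4$.} Let $E$ be any band and $P,Q>0$. Let $F_1\in H^2$ be holomorphic at infinity, with a real impulse response $f$. We prove that
\begin{equation} \label{achievable}
\int|F_1|^2d\nu\leq P\ \mbox{ and }\ \int_{E^c}|F_1|^2d\nu\leq Q\quad\Longrightarrow\quad\mathcal{C}(P,Q)\geq\sum_{z:\,F_1(z)=-1}\im z.
\end{equation}
The code is a Schalkwijk-Kailath scheme~\cite{sk66} with one message point for each zero, as in the discrete-time schemes of~\cite{el04, kim10}.

Choose a finite set of zeros of $1+F_1$ in the upper half-plane that is closed under $z\mapsto-\bar z$. Consider the functions $t^je^{izt}$, where $z$ is a chosen zero and $j\geq0$ is less than its multiplicity. Taking real and imaginary parts gives a real basis $p_1,\dots,p_d$ of their span. Each $|p_j(t)|$ is at most a polynomial times $e^{-\mu_jt}$, where $\mu_1,\dots,\mu_d$ are the imaginary parts of the chosen zeros, listed with multiplicity. Differentiating the identity $e^{izs}+\int_s^\infty f(t-s)e^{izt}dt=e^{izs}(1+F_1(z))$ in $z$ shows that
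\begin{equation} \label{null}
p_j(s)+\int_s^\infty f(t-s)p_j(t)\,dt=0,\qquad s\geq0.
\end{equation}
The $p_j$ are linearly independent on $(0,1)$. So there are $v_1,\dots,v_d\in C_c^\infty(0,1)$ such that the matrix $(\langle v_j,p_{j'}\rangle)$ is the identity.

Fix $0<\varepsilon<1$ and let $T>1$. Identify the message with a vector $(\xi_1,\dots,\xi_d)$, where $\xi_j$ is one of $\lceil e^{(1-\varepsilon)\mu_jT}\rceil$ equally spaced points spanning $[0,1]$. Put $v=\sum_j\xi_jv_j$ and transmit
$$
X(t)=v(t)+\int_0^tf(t-s)\,dB(s),\qquad t\in[0,T].
$$
This input has the form required in (\ref{channel}). Indeed, since $F_1$ is holomorphic at infinity, $f$ agrees on $[0,\infty)$ with an entire function. So the stochastic integral equals $f(0)B(t)+\int_0^tf'(t-s)B(s)ds$. The Volterra equation
$$
Y(t)-\int_0^tv(s)\,ds=B(t)+\int_0^tf(t-s)B(s)\,ds
$$
expresses $B_0^t$ as a bounded linear function of its left side on $[0,t]$. Hence $X(t)=g(t,M,Y_0^t)$, where $g$ is affine and uniformly Lipschitz in the path, and (\ref{channel}) has a unique strong solution.

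The receiver computes $\int_0^Tp_j\,dY$. By the stochastic Fubini theorem and (\ref{null}),
$$
\int_0^Tp_j\,dY=\xi_j-\int_0^T\Big(\int_T^\infty f(t-s)p_j(t)\,dt\Big)dB(s).
$$
The variance of the last term is at most $T\|f\|^2\int_T^\infty p_j^2\,dt\leq e^{-2\mu_jT+o(T)}$. Rounding to the nearest message point therefore recovers every $\xi_j$ with probability tending to $1$.

To check the constraints, extend $f$ by $0$ to negative times and put $\tilde X(t)=\int_0^Tf(t-s)dB(s)$ for all $t\in\mathbb{R}$. The transform of $\tilde X$ has expected squared modulus $T|F_1|^2$. Moreover,
$$
\EX\|X-\tilde X\|^2=\EX\|v\|^2+\int_0^T\!\!\int_s^\infty f^2(t)\,dt\,ds=o(T).
$$
So the two energies in (\ref{constraints}) are at most $(P+o(1))T$ and $(Q+o(1))T$. Appending a silent period of length $o(T)$ makes (\ref{constraints}) hold exactly. The rate tends to $(1-\varepsilon)\sum_j\mu_j$. Since $\varepsilon$ and the finite set of zeros are arbitrary, (\ref{achievable}) follows.

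\medskip

{\bf Step $\bf 5$.} We prove part 1) of the theorem, and also that
\begin{equation} \label{on-surface}
\mathcal{C}\big(\sP(\beta,\ell),\sQ(\beta,\ell)\big)=\sC(\beta,\ell)\qquad\mbox{for all }0<\beta<\ell.
\end{equation}

Suppose first that $E$ is simple. Fano's inequality, (\ref{converse}) and (\ref{tangent}) give $\mathcal{C}(\sP,\sQ)\leq\sC$. The reverse inequality follows from (\ref{values}) and (\ref{achievable}).

For part 1), take the classical Schalkwijk-Kailath filter
$$
F^{\lambda}(z)=\frac{-2i\lambda}{z+i\lambda},\qquad\lambda>0,
$$
whose impulse response is $-2\lambda e^{-\lambda t}$. Its power is $2\lambda$, its power outside the baseband is $Q^*(2\lambda)$, and $1+F^\lambda$ vanishes at $i\lambda$. By the properties of $\varphi$ in Step 2, we may apply (\ref{achievable}) to $F^{P/2}\circ\varphi$. This gives $\mathcal{C}(P,Q)\geq P/2$ for $Q\geq Q^*(P)$. The reverse inequality was noted in Section~\ref{notations}.

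For a general band $E$, choose simple bands $E_j$ of the same width with $\nu(E_j\triangle E)\to0$. For a fixed code, the function $\EX|\hat X|^2$ is integrable, and $J,a,b$ do not depend on $j$. So (\ref{converse}) passes from $E_j$ to $E$. In the other direction, the filters built on $E_j$ are uniformly bounded, by $\max_{\An}|G|$ or by $2$. Their power outside $E$ therefore exceeds their power outside $E_j$ by a factor of at most $1+\varepsilon_j$, where $\varepsilon_j\to0$. A silent period of length $\varepsilon_jT$ restores the constraint and divides the rate by $1+\varepsilon_j$. Both claims thus hold for $E$.

\medskip

{\bf Step $\bf 6$.} By (\ref{on-surface}) and (\ref{bounds}), it remains to show that the continuous map $\Psi=(\sP,\sQ)$ is a bijection from
$$
\mathcal{D}=\{(\beta,\ell):0<\beta<\ell\}\quad\mbox{onto}\quad\mathcal{S}=\{(P,Q):P>0,\ 0<Q<Q^*(P)\}.
$$
We may work with the baseband. Since $\sQ>0$ and $\sC<\sP/2$, part 1) and (\ref{on-surface}) show that $\Psi(\mathcal{D})\subset\mathcal{S}$.

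Suppose that two parameter pairs have the same image, and let $F$ and $F_1$ be their filters. By (\ref{on-surface}) and (\ref{values}), the left side of (\ref{extremal}) takes the same value at $F_1$ as at $F$. Since $m>0$, it follows that $F_1=F$. The zeros (\ref{zeros}) determine $(\beta,\ell)$, so $\Psi$ is injective. By invariance of domain, $\Psi(\mathcal{D})$ is open. To show that it is closed in $\mathcal{S}$, we need the following lemma.

\begin{lem} \label{compact}
Consider a sequence in $\mathcal{D}$ along which $\ell$ is bounded and $\sP\to P\in(0,\infty)$. Then it has a subsequence that either converges in $\mathcal{D}$ or satisfies $\sQ\to Q^*(P)$.
\end{lem}

\begin{proof}
Pass to a subsequence along which $\ell$ and $\delta=\pi\beta/\ell$ converge. By (\ref{bounds}), $\sC$ stays in a compact subset of $(0,\infty)$. In (\ref{zero-sum}), the term $j=0$ is $\lambda\triangleq\Omega\cot(\delta/2)$. The other terms are positive, and their sum is at most
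$$
\Omega\sin\delta\sum_{j\neq0}\frac{1}{\cosh(2\pi^2j/\ell)-1}.
$$
So $\delta\to0$ would give $\sC\to\infty$, and $\delta\to\pi$ would give $\sC\to0$. The limit of $\delta$ therefore lies in $(0,\pi)$. If the limit of $\ell$ is positive, the subsequence converges in $\mathcal{D}$.

Suppose that $\ell\to0$. The same bound then gives $\sC-\lambda\to0$. Also $b/a=e^{2\ell-\beta}\to1$, so (\ref{bounds}) gives $a\to1$ and $2\sC\to P$. Thus $2\lambda\to P$. Since $z_0=i\lambda$, we have $\int F\,\overline{F^\lambda}\,d\nu=-2\lambda F(i\lambda)=2\lambda$, and hence
$$
\int|F-F^\lambda|^2d\nu=\sP-2\lambda\to0.
$$
Comparing the powers of $F$ and $F^\lambda$ outside the band gives $\sQ\to Q^*(P)$.
\end{proof}

Now let $\Psi(\beta,\ell)\to(P,Q)\in\mathcal{S}$ along a sequence. By (\ref{bounds}), $a$ is bounded away from $0$, and $b\leq1+\sP/\sQ$ is bounded. So $e^\ell\leq b/a$ is bounded. As $Q<Q^*(P)$, Lemma~\ref{compact} yields a subsequence that converges in $\mathcal{D}$, and hence $(P,Q)\in\Psi(\mathcal{D})$. Thus $\Psi(\mathcal{D})$ is nonempty, open and closed in the connected set $\mathcal{S}$. It equals $\mathcal{S}$, and the theorem is proved.

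\section{Proof of Theorem~\ref{discrete}} \label{proof-discrete}

In this section, integrals are over the unit circle with normalized Lebesgue measure, and $H^2$ is the Hardy space of the disk. For a noise spectrum with $\log S_Z$ integrable, Kim's formula \cite[Theorem 3.2]{kim10} states that
$$
C_{\mathrm{FB}}(P)=\sup\ \frac12\int\log\big(S_1+|1+F_1|^2\big).
$$
The supremum is over even functions $S_1\geq0$ and functions $F_1\in H^2$ with real coefficients and $F_1(0)=0$, subject to $\int(S_1+|F_1|^2)S_Z\leq P$. (A gap found in a later corollary of~\cite{kim10} does not affect this formula; see~\cite{sxh26}.)

\medskip

{\bf Step $\bf 1$.} We identify a maximizer.

The stated range of $\ell$ is equivalent to $\gamma<\beta<\ell$, and the choice of $\beta$ gives $R^2/(\rho w_0)=c$. So Lemma~\ref{annulus} applies with the given $c$. For $|z|<1$, put
$$
w(z)=\exp\Big(\frac{\ell}{2\pi}\int_E\frac{e^{i\omega}+z}{e^{i\omega}-z}\,d\omega\Big),\qquad F=-G\circ w,\qquad H=V\circ w-1.
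$$
The function $w$ maps the disk into $\An$, with $|w|=R$ almost everywhere on $E$ and $|w|=1$ almost everywhere off $E$. Since $w(0)=w_0$, we have $F(0)=0$. The functions $F$ and $H$ are bounded and have real coefficients.

Let $N=aS_Z$, and define $k$, $m$ and $J$ as in Section~\ref{proof-main}. Then $m>0$ and (\ref{dual}) holds. For any pair $(S_1,F_1)$ as above, we have $\int F_1=\int HF_1=0$. The derivation of (\ref{extremal}), with $x=(1+k)(S_1+|1+F_1|^2)$, now gives
$$
\int\log\big(S_1+|1+F_1|^2\big)-a\int\big(S_1+|F_1|^2\big)S_Z\leq2J-\int m\big(S_1+|F_1-F|^2\big),
$$
with equality at $(0,F)$. Hence $(0,F)$ attains the supremum at the power $\int|F|^2S_Z$.

\medskip

{\bf Step $\bf 2$.} We evaluate the rate and the power.

If $h$ is continuous on $\An$ and harmonic inside, then $h\circ w$ is bounded and harmonic in the disk, and so $\int h\circ w=h(w_0)$. Taking $h=\log|U|+\Gamma$ gives $\int\log|1+F|=\Gamma(w_0)$. By (\ref{green}), this is the rate stated in the theorem.

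Next, take $h$ with boundary values $c|G|^2$ on the inner circle and $|G|^2$ on the outer one. Extending (\ref{inner}) and (\ref{outer}) harmonically term by term, we find
$$
\int|F|^2S_Z=cD_\gamma\bigg(\alpha+2\sum_n\Big(s_n\cosh n\gamma-s_n\frac{\sinh n(\ell-\gamma)}{\sinh n\ell}+\sigma_n\frac{\sinh n\gamma}{\sinh n\ell}\Big)\bigg).
$$
The summand equals $(s_n\cosh n\ell+\sigma_n)\sinh n\gamma/\sinh n\ell$, and $s_n\cosh n\ell+\sigma_n=\cosh n(\ell-\beta)$. So the power is $P_\ell$.

Finally, $\ell-\beta\to0$ at the upper end of the range of $\ell$, and there the rate tends to $0$ by dominated convergence. At the lower end $\beta-\gamma\to0$, and the rate tends to $\infty$ by Fatou's lemma. Comparison with white noise of variances $c$ and $1$ gives
$$
\tfrac12\log(1+P/c)\leq C_{\mathrm{FB}}(P)\leq\tfrac12\log(1+P).
$$
So $P_\ell$ tends to $0$ at the upper end and to $\infty$ at the lower end. Being continuous, it takes every positive value, and the proof is complete.

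\end{document}
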